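# How Many Sampled Models Does the Knowledge Gradient Need? A Sharp Threshold for Dynamic Bidding in Well-Separated Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A freight broker who bids with the knowledge gradient can make the policy computable by replacing the prior with $K$ sampled response models. The consistency theorem of Wang, Nascimento and Powell (2018) assumes that one of them is true. We determine what happens when none is. We consider logistic responses with $d$ unknown coefficients, continuous bids, a fixed independent sample, and the standard weighting of information by the remaining horizon. We assume that optimal bids are interior, that every pricing rule identifies the model, and that a mild nondegeneracy condition holds. For every $\eta>0$, expected regret over $N$ loads is then of order $N$, uniformly over $2\le K\le N^{d/4-\eta}$. For $K\ge N^{d/4+\eta}$, it is $O(\sqrt N\log^4(KN))$. Below the threshold, the loss per load does not vanish even when the sample contains models that approach the truth. The lower bound extends to a generic single lane with unknown intercepts and slopes, after a short opening experiment.

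## 1. Introduction

A truckload broker quotes a price for each load and is paid only if the shipper and the carrier both accept it. Each quote also reveals something about the two parties. The broker must therefore decide how much revenue to give up on experimental quotes, and when to stop experimenting.

### 1.1. Bidding with a Sampled Belief

Wang, Nascimento and Powell (2018), hereafter WNP, address this problem with the knowledge gradient (KG). They represent the broker's belief by weights on $K$ candidate logistic models, which reduces the value of information to a finite sum. Their Theorem 1 states that, with random contexts, the weights converge to the true candidate.

A sample from a continuous prior almost surely contains no true candidate. WNP regard the assumption as a plausible approximation in one or two dimensions, and they introduce resampling for larger models. One might expect a fixed sample to work well once some candidate is close to the truth. We show that it need not, even in two dimensions.

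The difficulty comes from pairs of nearly correct models. Suppose that the second fits slightly better at profitable bids, while the first fits slightly better at the bids that best distinguish them. Profitable bidding moves the belief toward the second model. As the belief approaches a tie, KG experiments, and the evidence moves it back. Making the models more accurate slows both movements in the same proportion, so the fraction of loads spent on experiments does not shrink.

### 1.2. Our Contribution

We obtain three results for KG with continuous bids and weight $N-n$ on information at load $n$.

1. In well-separated markets satisfying the conditions of Section 3.2, regret is linear for all $2\le K\le N^{d/4-\eta}$, with a constant independent of $K$. The same policy has regret of order at most $\sqrt N$, up to logarithms, if the truth is a candidate.
2. In the same markets, the exponent $d/4$ is exact. With $N^{d/4+\eta}$ candidates, regret is already at most $\sqrt N$, up to logarithms.
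3. The lower bound persists in WNP's four-parameter context-free model, which is not well separated. This result assumes an interior optimum, a generic truth, and about $2\sqrt N$ opening quotes at the ends of the price range.

Section 2 discusses related work, and Section 3 sets up the model. Section 4 states the results, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Literature Review

### 2.1. Knowledge Gradient and Dynamic Pricing

The online KG policy is due to Ryzhov et al. (2012), and its sampled belief version to Chen et al. (2015). He and Powell (2016) prove consistency for offline learning when the truth is a candidate, and they develop a resampling scheme. The familiar failures of KG arise from too little exploration (Edwards et al. 2017, Russo and Van Roy 2018), as does the incomplete learning of Harrison et al. (2012). Our lower bound arises from too much. Our separation condition is a contextual form of the one in Broder and Rusmevichientong (2012).

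### 2.2. Learning with Misspecified Beliefs

The idea that actions can drive a belief back and forth between wrong models goes back to Nyarko (1991). The closest work is Fudenberg et al. (2017). They analyze two-point misspecified priors and give an example in which a patient agent's belief fails to converge while a myopic agent's belief converges. We use this mechanism. What we add is that it occurs with probability bounded away from zero in increasingly fine random samples, at a cost that does not vanish, and that it ends at a precise exponent of the sample size.

Zhou et al. (2022) give drift conditions for the survival of static particles under Thompson sampling. Dai et al. (2026) also study Thompson sampling with finitely many misspecified models. Simchowitz et al. (2021) bound the sensitivity of a Monte Carlo version of KG by the total variation distance between priors. That distance equals one for a finite sample and a continuous prior. We know of no earlier result that determines the sample size needed by online KG.

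## 3. Model of Bidding with Sampled Beliefs

### 3.1. The Contextual Model

Loads $n=0,\dots,N-1$ have independent contexts drawn from a finite set, with probabilities $\mu_b>0$. In context $b$ the broker bids $p\in[l_b,u_b]\subset(0,\infty)$. We call $b$ a *spot* context if $l_b<u_b$. The case $l_b=u_b$ allows for contract freight.

The carrier and the shipper give independent responses $y^c,y^s\in\{0,1\}$, with acceptance probabilities
$$f^j(b,p;\theta)=\sigma\big(o^j(b,p)+\theta\cdot x^j(b,p)\big),\qquad j\in\{c,s\}.$$
Here $\sigma$ is the logistic function and $\theta=(\alpha,\beta)\in\mathbb R^d$. The feature vector $x^c$ is supported on the $\alpha$ coordinates, and $x^s$ on the $\beta$ coordinates. Each includes an intercept. The offsets $o^j$ collect any terms with known coefficients. Features and offsets are affine in $p$.

The truth $\theta^*$ is a fixed interior point of a compact convex set $\Theta$. Functions written without a parameter are evaluated at $\theta^*$. The revenue $r_b(p;\theta)=pf^cf^s$ satisfies $\partial_p^2\log r_b\le-1/p^2$, so the optimal bid $p_b^*$ is unique.

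A *profile* $\pi=(\pi_b)$ specifies one bid per context. Let $\pi^*=(p_b^*)$, and let $\pi^n$ be the profile that a policy would use given the history before load $n$. The loss of a profile and the expected regret are
$$g(\pi)=\sum_b\mu_b\big[r_b(p_b^*)-r_b(\pi_b)\big],\qquad \mathcal R(N)=\mathbb E\sum_{n<N}g(\pi^n).$$

### 3.2. Well-Separated Markets

Put $w^j=f^j(1-f^j)$. The Fisher information matrices of a bid and of a profile are
$$F_b(p)=\sum_jw^jx^j(x^j)^\top,\qquad F(\pi)=\sum_b\mu_bF_b(\pi_b).$$
We use three conditions.

- **(A1) Interior optimum.** In every spot context, $l_b<p_b^*<u_b$.
- **(A2) Separation.** $F(\pi)$ is positive definite for every profile $\pi$.
- **(A3) Nondegeneracy.** In some context, no bid maximizes both $w^c(b,\cdot)$ and $w^s(b,\cdot)$.

Condition (A2) says that no profile is uninstructive in all contexts at once. It holds, for example, if contract loads identify the model. It also holds if $F(\pi^*)$ is nonsingular and the bid ranges are narrow enough around $\pi^*$.

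Condition (A3) holds if, in some spot context satisfying (A1), the carrier's curve increases, the shipper's curve decreases, and both exceed $1/2$ at the optimal bid. The two maximizers then lie on opposite sides of $p_b^*$.

All three conditions hold for a single lane with $d=2$, curves $f^c=\sigma(\alpha+p)$ and $f^s=\sigma(\beta-p)$, truth $(-1,3)$, and bids in $[1,4]$.

### 3.3. The Bidding Policy

Unless stated otherwise, the candidates $\theta_1,\dots,\theta_K$, $K\ge2$, are drawn independently from a density on $\Theta$ that is bounded above and away from zero. They are never replaced, and $\mathcal R(N)$ averages over their draw. Their weights $q_k^n$ start at $1/K$ and follow Bayes' rule.

Fix a context, and let $P(y\mid p;\theta)$ be the probability of the response pair $y$. Put $R_q(p)=\sum_kq_kr_b(p;\theta_k)$ and $V(q)=\max_pR_q(p)$. The knowledge gradient is the expected increase in $V$ after one load:
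$$\nu_q(p)=\sum_y\max_{p'}\sum_kq_kP(y\mid p;\theta_k)\,r_b(p';\theta_k)-V(q).\tag{1}$$
The KG policy bids a maximizer of $R_{q^n}+\tau_n\nu_{q^n}$, with any measurable rule for ties. WNP suggest $\tau_n=N-n$ when the horizon is known. The choice $\tau_n=0$ is pure exploitation.

We write
$$\Delta_k=\theta_k-\theta^*,\qquad\delta_0=\min_k|\Delta_k|,\qquad\delta=K^{-1/d},\qquad L=\log(KN).$$
Positive constants $c,C$ may change between occurrences. They depend only on the market, on $\theta^*$, and on the sampling density. The density bound and the convexity of $\Theta$ give
$$\mathbb P(\delta_0>t\delta)\le e^{-ct^d}\qquad(t>0).\tag{2}$$
Under (A1), strong log-concavity of the revenue gives
$$c|\pi-\pi^*|^2\le g(\pi)\le C|\pi-\pi^*|^2.\tag{3}$$

## 4. Regret of the Knowledge Gradient with a Fixed Sample

### 4.1. A Baseline Guarantee

Let $\ell_k^n$ be the log-likelihood ratio of $\theta_k$ to $\theta^*$ after $n$ loads, so that $q_k^n\propto e^{\ell_k^n}$. With $\bar\theta^n$ denoting the posterior mean, define the error and the spread of the belief by
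$$W_n=\sum_kq_k^n|\Delta_k|^2,\qquad S_n=\sum_kq_k^n|\theta_k-\bar\theta^n|^2\le W_n.$$
Separation forces the belief toward the truth, and the spread limits how far KG departs from exploitation. Lemmas 1–3 are proved in Appendix A.

**Lemma 1 (Concentration of Beliefs).** *Assume (A2), and fix any candidates in $\Theta$ and any policy. Put $\omega_n=C_1(\delta_0^2+L/(n+1))$, where $C_1$ is a large constant. With probability at least $1-C/N^2$, for all $n\le N$ and all $k$,*
$$|\Delta_k|^2>\omega_n\quad\Longrightarrow\quad\ell_k^n\le\max_i\ell_i^n-5L.$$
*On this event such candidates have total weight at most $N^{-4}$, and $W_n\le C\omega_n$.*

**Lemma 2 (Size of Experiments).** *Under (A1), KG satisfies $|\pi^n-\pi^*|^2\le C(W_n+\tau_nS_n^2)$.*

**Proposition 1 (Baseline Regret).** *Assume (A1)–(A2) and $0\le\tau_n\le\tau$. For any fixed candidates in $\Theta$,*
$$\mathcal R(N)\le C(1+\sqrt\tau)(N\delta_0^2+L^2).$$

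*Proof.* The loss is bounded, and $\min(1,t^2)\le t$ for $t\ge0$. Hence (3) and Lemma 2 give
$$g(\pi^n)\le C(W_n+\sqrt{\tau_n}\,S_n).\tag{4}$$
Use $S_n\le W_n$ and sum the bound of Lemma 1. ∎

If the truth is a candidate, KG with $\tau_n=N-n$ therefore has regret $O(\sqrt N L^2)$. With sampled candidates, (2) shows that pure exploitation has regret $O(NK^{-2/d}+L^2)$. A large sample thus supports nearly optimal bids. We next show that KG fails to place them.

### 4.2. Linear Regret Below the Threshold

When two candidates share the weight, KG values a bid in proportion to its information about their difference. For a spot context, let $G_b=\nabla_\theta\partial_pr_b(p_b^*;\theta^*)$.

**Lemma 3 (Value of Separating Two Models).** *Assume (A1). Fix a spot context $b$ and a vector $D$ with $G_b\cdot D\ne0$. Let the belief put weights $1-q$ and $q$ on $\theta_1$ and $\theta_2=\theta_1+\gamma\tilde D$, where $\gamma>0$. As $|\Delta_1|+\gamma+|\tilde D-D|\to0$,*
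$$\nu_q(p)=a_b\,q^2(1-q)^2\gamma^4\big(D^\top F_b(p)D+o(1)\big),$$
*uniformly in $p$ and $q$, where $a_b=(G_b\cdot D)^2/(2|r_b''(p_b^*)|)$.*

Candidates near the truth are about $K^{-1/d}$ apart. The fourth power therefore suggests that KG pays to separate them when $NK^{-4/d}$ is large.

Now place such a pair in direction $M$ from the truth. The log-odds of the second model will drift in proportion to $-M^\top F(\pi)D$. The next lemma shows that this drift can have opposite signs at profitable and at informative bids.

**Lemma 4 (Existence of Conflicting Evidence).** *Under (A1)–(A3), there are vectors $M,D$ with $G_b\cdot D\ne0$ in every spot context such that $\psi(\pi)=M^\top F(\pi)D$ satisfies $\psi(\pi^*)=-1$, and $\psi(\pi)=1$ for every maximizer $\pi$ of $D^\top F(\pi)D$.*

*Proof.* Let $\Phi(D)=\max_\pi D^\top F(\pi)D$ and $\Phi_*(D)=D^\top F(\pi^*)D$. The function $\Phi$ is convex. Wherever it is differentiable, its gradient equals $2F(\pi)D$ for every maximizer $\pi$.

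Let $e^c,e^s$ be the unit vectors of the two intercepts. Block diagonality and (A3) give
$$\Phi_*(e^c+e^s)=\Phi_*(e^c)+\Phi_*(e^s),\qquad\Phi(e^c+e^s)<\Phi(e^c)+\Phi(e^s).$$
So $\Phi/\Phi_*$ is a nonconstant, locally Lipschitz function on the connected set $\mathbb R^d\setminus\{0\}$. Its gradient is therefore nonzero on a set of positive measure.

On that set, $\nabla\Phi$ and $\nabla\Phi_*$ are linearly independent. Indeed, $\nabla\Phi_*\ne0$ by (A2). If $\nabla\Phi=t\nabla\Phi_*$, Euler's identity would give $t=\Phi/\Phi_*$, and the ratio would have zero gradient.

Next fix a spot context, and let $\lambda_j$ be the slope in $p$ of party $j$'s true logit. The first-order condition is $1/p_b^*+\sum_j\lambda_j(1-f^j)=0$, so some $\lambda_j$ is nonzero. For that party, $G_b\cdot e^j=-r_b\lambda_jw^j\ne0$.

We can thus choose $D$ in the set above and outside the finitely many hyperplanes $G_b^\perp$. Linear independence then supplies $M$. ∎

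A random sample contains a pair of this shape, much closer to the truth than all other candidates, with probability bounded below independently of $K$. We show that the second model then never gains a decisive lead during the first half of the horizon. Denying it that lead costs a constant per load.

**Theorem 1 (Linear Regret).** *Assume (A1)–(A3) and fix $\eta>0$. There are $c_\eta>0$ and $N_\eta$ with the following property. Suppose that $N\ge N_\eta$, $\tau\le N$, and $\tau/2\le\tau_n\le N$ for $n\le N/2$. Then*
$$\mathcal R(N)\ge c_\eta N\qquad\text{for all }\ 2\le K\le\tau^{d/4}N^{-\eta}.$$
*In particular, this holds for $\tau_n=N-n$ and all $2\le K\le N^{d/4-\eta}$.*

The proof is in Appendix B.

### 4.3. Square-Root Regret Above the Threshold

Proposition 1 reaches the rate $\sqrt N$ only when $K$ is about $N^{d/2}$. In fact, that rate arrives just above the threshold of Theorem 1. Experiments then become too small to keep two candidates tied. The belief settles at a speed determined by the gap in fit between the best two candidates, and small gaps are rare.

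**Theorem 2 (Sharpness of the Threshold).** *Assume (A1)–(A2) and $0\le\tau_n\le N$, and fix $\eta>0$. For all sufficiently large $N$,*
$$\mathcal R(N)\le C\sqrt N\log^4(KN)\qquad\text{for all }\ K\ge N^{d/4+\eta}.$$

The proof is in Appendix C. Under (A1)–(A3), with $\tau_n=N-n$ and $K=\lceil N^a\rceil$, the regret exponent is therefore $1$ for $0<a<d/4$ and at most $1/2$ for $a>d/4$.

### 4.4. A Single Lane with Unknown Slopes

We finally consider WNP's context-free model,
$$f^c=\sigma(\alpha_0+\alpha_1p),\qquad f^s=\sigma(\beta_0+\beta_1p),\qquad p\in[l,u],$$
with $l<u$ and all four coefficients unknown. Condition (A2) fails, because a constant bid does not identify the slopes. We let the first $n_0=2\lceil\sqrt N\rceil$ bids alternate between $l$ and $u$, at a cost of $O(\sqrt N)$. KG with $\tau_n=N-n$ is used afterward, and the weights are updated throughout.

**Theorem 3 (Linear Regret without Separation).** *Assume (A1), and assume that the truth satisfies*
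$$\alpha_1\big(1-2f^c(p^*)\big)\ne\beta_1\big(1-2f^s(p^*)\big).\tag{5}$$
*For every $\eta>0$ there is $c_\eta>0$ such that, for all sufficiently large $N$, this policy has $\mathcal R(N)\ge c_\eta N$ for all $2\le K\le N^{1-\eta}$.*

The proof, in Appendix D, shows that KG switches between nearly optimal bids and distant ones. These experiments supply the separation that the model lacks.

## 5. Conclusion

The assumption that one candidate is true cannot be replaced by the assumption that the sample contains an increasingly good approximation. Under (A1)–(A3), KG with the standard weight needs about $N^{d/4}$ fixed sampled models to have sublinear regret. Even with two unknown intercepts, this is about $\sqrt N$ models. Proposition 1 and Theorem 1 also give a design rule for such markets: the weight on information should stay below about $K^{4/d}$.

These statements are asymptotic, and the constant $c_\eta$ may be small. They do not cover a fixed price grid or WNP's bootstrap algorithm, which replaces its candidates. They do give a reason to resample even in low dimension. For the model of Section 4.4, we have not proved a matching upper bound or removed the opening experiment.

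## Appendix A. Proofs of Lemmas 1–3

We use the following consequence of Hoeffding's lemma and Ville's inequality. Let $\xi_t$ be martingale differences with $|\xi_t|\le a_t$, where $a_t$ is predictable. For fixed $\lambda,y>0$, with probability at least $1-2e^{-y}$,
$$\Big|\sum_{t<n}\xi_t\Big|\le\frac\lambda2\sum_{t<n}a_t^2+\frac y\lambda\qquad\text{for all }n.\tag{6}$$

**Proof of Lemma 1.** The increment $\zeta_k^n=\ell_k^{n+1}-\ell_k^n$ equals
$$\sum_j\Big[(y^j-f^j)\,\Delta_k\cdot x^j-(\Delta_k\cdot x^j)^2\int_0^1(1-t)\,\sigma'\big(\sigma^{-1}(f^j)+t\Delta_k\cdot x^j\big)\,dt\Big].\tag{7}$$
The integral lies between positive constants. Let $Q_k^n$ be the sum of $(\Delta_k\cdot x^j)^2$ over both parties and the first $n$ loads. Apply (6) with a small constant $\lambda$ and $y=3L$. With probability at least $1-C/N^2$,
$$-C(Q_k^n+L)\le\ell_k^n\le-cQ_k^n+CL\qquad\text{for all }k,n.\tag{8}$$
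This step does not use (A2).

By a Chernoff bound, outside another event of probability $C/N^2$, each context $b$ has appeared at least $\mu_bn/2$ times whenever $C_0L\le n\le N$. We can then form $cn$ disjoint groups of loads, each containing every context once. Each group defines a profile, so (A2) and compactness give $Q_k^n\ge cn|\Delta_k|^2$. Also $Q_k^n\le Cn|\Delta_k|^2$.

Comparing candidate $k$ with the nearest candidate in (8) proves the implication for $n\ge C_0L$. For smaller $n$ it is vacuous when $C_1$ is large. The candidates concerned have total weight at most $Ke^{-5L}\le N^{-4}$, which gives the bound on $W_n$. ∎

**Proof of Lemma 2.** Fix a spot context and drop the index $n$. The claim is trivial unless $W$ is below a small constant.

The function $R_q$ is within $C\sqrt W$ of $r_b$ in the $C^2$ norm. Hence $R_q''\le-c$ on a fixed neighborhood of $p_b^*$ that contains its maximizer $p_q$. Moreover,
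$$R_q'(p_q)=0,\qquad|p_q-p_b^*|\le C\sqrt W,\qquad R_q(p_q)-R_q(p)\ge c(p-p_q)^2$$
for all bids $p$. The same facts hold for any posterior $q'$ after one load, because $q_k'\le Cq_k$.

Strong concavity gives $V(q')-R_{q'}(p_q)\le CR_{q'}'(p_q)^2$. After response $y$ to bid $p$,
$$R_{q'}'(p_q)=\frac{\operatorname{Cov}_q\big(r_b'(p_q;\theta),P(y\mid p;\theta)\big)}{\sum_kq_kP(y\mid p;\theta_k)}=O(S),$$
since both functions are Lipschitz in $\theta$ and the denominator is bounded below. The predictive mean of $R_{q'}(p_q)$ is $V(q)$, so $0\le\nu_q\le CS^2$. Comparing the KG bid $p$ with $p_q$ gives $c(p-p_q)^2\le C\tau S^2$. ∎

**Proof of Lemma 3.** Regard $V$ as a function of the scalar $q$. By the facts above and the implicit function theorem,
$$V''(q)=\frac{\big(r_b'(p_q;\theta_2)-r_b'(p_q;\theta_1)\big)^2}{|R_q''(p_q)|}=\gamma^2\big(2a_b+o(1)\big)$$
uniformly in $q$. Write $P_i=P(y\mid p;\theta_i)$ and $P_q=(1-q)P_1+qP_2$. The update is
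$$q'-q=q(1-q)(P_2-P_1)/P_q.$$
Under $P_q$ it has mean zero and variance
$$q^2(1-q)^2\sum_y\frac{(P_2-P_1)^2}{P_q}=q^2(1-q)^2\gamma^2\big(D^\top F_b(p)D+o(1)\big).$$
Taylor's formula for $V(q')$ completes the proof. ∎

## Appendix B. Proof of Theorem 1

Take $M,D,\psi$ from Lemma 4. We choose a small constant $\rho$, then a small constant $\varepsilon$, and finally let $N$ be large. These choices depend on $\eta$ but not on $K$ or $\tau$. The constants $c,C$ do not depend on $\rho$ or $\varepsilon$. Set
$$\Gamma=\varepsilon\delta,\qquad\gamma=\rho\Gamma,\qquad z=(\eta/d)\log N.$$
The hypotheses give $\tau\delta^4\ge e^{4z}$, $\delta^2\ge N^{-1/2}$ and $L\le C\log N$.

**Step 1: The sample.** Choose $c_0$ so that the ball of radius $c_0\delta$ around $\theta^*$ has sampling probability at most $1/(2K)$. Consider the event that, after relabeling,
$$|\Delta_1-\Gamma M|\le\rho\gamma,\qquad|\Delta_2-\Gamma M-\gamma D|\le\rho\gamma,\qquad|\Delta_k|\ge c_0\delta\quad(k\ge3).\tag{9}$$
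For small $\rho$ and $\varepsilon$, the two small balls are disjoint and lie inside both $\Theta$ and the larger ball. Summing over ordered pairs of candidates shows that (9) has probability at least
$$\tfrac12K(K-1)\big(c\rho^{2d}\varepsilon^d/K\big)^2\ge c\rho^{4d}\varepsilon^{2d}.$$
It therefore suffices to prove linear regret for fixed candidates satisfying (9).

**Step 2: The log-odds.** Let $X_n=\ell_2^n-\ell_1^n$. Its increments are bounded by $C\gamma$. By the mean value theorem, party $j$ contributes
$$\big((\theta_2-\theta_1)\cdot x^j\big)\big(y^j-f^j(b,p;\tilde\theta)\big)$$
for some $\tilde\theta$ between $\theta_1$ and $\theta_2$. By (9),
$$(\theta_2-\theta_1)\cdot x^j=\gamma\big(D\cdot x^j+O(\rho)\big),\qquad f^j(b,p;\tilde\theta)-f^j=\Gamma\big(w^jM\cdot x^j+O(\rho+\varepsilon)\big).$$
Averaging over the context and the responses, the conditional mean of $X_{n+1}-X_n$ is $-\gamma\Gamma(\psi(\pi^n)+O(\rho+\varepsilon))$.

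Apply (6) from every starting time, with $\lambda=\rho^{-1/2}$ and $y=4\log N$. For small $\rho$, with probability at least $1-C/N^2$,
$$\Big|X_n-X_m+\gamma\Gamma\sum_{t=m}^{n-1}\psi(\pi^t)\Big|\le\iota\,\gamma\Gamma(n-m)+\frac z4\qquad(0\le m\le n\le N),\tag{10}$$
where $\iota=C(\sqrt\rho+\varepsilon)\le1/4$. We work on this event and the event of Lemma 1.

**Step 3: The other candidates disappear.** Let $n_1=\lceil C_2L/\delta^2\rceil$ for a large constant $C_2$. Since $\delta_0\le C\varepsilon\delta$, we have $\omega_n<c_0^2\delta^2$ for $n\ge n_1$. From then on, the candidates $k\ge3$ have total weight at most $N^{-4}$. For $n\le n_1$, (10) gives
$$X_n\le C\varepsilon^2L+z/4\le z/2.$$

**Step 4: KG experiments near a tie.** Suppose that $n_1\le n\le N/2$ and $0\le X_n\le z$. By (1), $\nu_q$ is Lipschitz in the $\ell^1$ norm of $q$. Deleting the other candidates and renormalizing therefore changes the KG objective by $O(N^{-3})$.

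The remaining weights satisfy $q(1-q)\ge e^{-z}/4$. By Lemma 3, the objective in each spot context is
$$T_b\big(D^\top F_b(p)D+o(1)\big)+O(1),\qquad T_b\ge c(\rho\varepsilon)^4e^{2z}.$$
Here the $o(1)$ term is small when $\rho$ and $\varepsilon$ are small, and $T_b\to\infty$ with $N$. Thus $D^\top F(\pi^n)D$ is as close to its maximum as we wish. Compactness and Lemma 4 give $\psi(\pi^n)\ge1/2$.

**Step 5: The second model never takes over.** Suppose that $n\le N/2$ is the first time with $X_n>z$. Let $m<n$ be the last time with $X_m\le z/2$. By Step 3, $m\ge n_1$. Step 4 applies at times $m+1,\dots,n-1$, so (10) gives
$$X_n\le X_{m+1}+z/4\le3z/4+C\gamma<z.$$
This is a contradiction. Hence $X_n\le z$ for all $n\le N/2$.

**Step 6: The cost.** Take $m=0$ and $n=\lfloor N/2\rfloor$ in (10). Since $\gamma\Gamma N\ge\rho\varepsilon^2\sqrt N$,
$$\frac1n\sum_{t<n}\psi(\pi^t)\ge-\iota-\frac{2z}{\gamma\Gamma n}\ge-\frac12.$$
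The function $\psi$ is Lipschitz and $\psi(\pi^*)=-1$. The average of $|\pi^t-\pi^*|$ is therefore at least $c$. By (3) and the Cauchy–Schwarz inequality, $\sum_{t<n}g(\pi^t)\ge cN$. ∎

## Appendix C. Proof of Theorem 2

The hypothesis implies $L^2\delta^2\sqrt N\to0$ as $N\to\infty$, uniformly in $K$. By (2), we may assume $\delta_0^2\le CL\delta^2$, outside an event of probability $N^{-2}$.

Fix such candidates, and work on the event of Lemma 1. Each use of (6) below has $y=4L$, with a union bound over $n$ and $k$ where needed. All exceptional events together have probability $O(N^{-2})$ and contribute $O(1)$ to regret.

Let $\kappa(\theta,\pi)$ be the Kullback–Leibler divergence of one load's responses under $\theta^*$ from those under $\theta$, averaged over contexts. Put $\kappa_k=\kappa(\theta_k,\pi^*)$ and $\kappa_{\min}=\min_k\kappa_k$. Formula (7) and (A2) give
$$c|\Delta_k|^2\le\kappa(\theta_k,\pi)\le C|\Delta_k|^2,\qquad|\kappa(\theta_k,\pi)-\kappa_k|\le C|\Delta_k|^2|\pi-\pi^*|.\tag{11}$$

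Set $h^2=C_3L\delta^2$ and $n_1=\lceil\delta^{-2}\rceil$. Call candidate $k$ *close* if $|\Delta_k|\le h$. For large $C_3$, the minimizer of $\kappa_k$ is close, and $\omega_n\le h^2$ for $n\ge n_1$. Lemma 1 gives
$$W_n\le CL/(n+1)\quad(n<n_1),\qquad W_n\le Ch^2\quad(n\ge n_1).\tag{12}$$

Let $U_n=\sum_{t<n}S_t$. By (4) and (12), the total loss is at most $C(\sqrt N+L^2+\sqrt N\,U_N)$. It suffices to bound the expectation of $U_N$ on our event by $CL^4$. If $n_1\ge N$, then (12) already gives $U_N\le CL^2$. Assume $n_1<N$.

**Step 1: Spread controls the distortion of likelihoods.** The conditional mean of $\zeta_k^t$ is $-\kappa(\theta_k,\pi^t)$, and $|\zeta_k^t|\le Ch$ for close $k$. Use (11), and apply (6) with $\lambda=1/(\delta\sqrt n)$. For close $k$ and $n\ge n_1$,
$$|\ell_k^n+n\kappa_k|\le e_n:=C_4\Big(L\delta\sqrt n+h^2\sum_{t<n}|\pi^t-\pi^*|\Big).\tag{13}$$
The sequence $e_n$ is increasing, and we take $C_4\ge5$ so that $e_n\ge5L$. By Lemma 2 and (12), the sum in (13) is at most $C(nh+\sqrt{nL}+\sqrt N\,U_n)$. Since $h^2\sqrt N\le1$ for large $N$,
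$$e_n\le C\big(L\delta\sqrt n+h^2\sqrt N\,U_n\big).\tag{14}$$

**Step 2: Distortion controls spread.** We use the mixability gap from online prediction (see de Rooij et al. 2014):
$$m_t=\log\sum_kq_k^te^{\zeta_k^t}-\sum_kq_k^t\zeta_k^t.$$
The increments $\zeta_k^t$ are bounded, so $m_t$ is within constant factors of their variance under $q^t$. They are also Lipschitz in $\theta_k$, so $0\le m_t\le CS_t$. By (7) and (A2), the conditional expectation of that variance is at least
$$\frac12\sum_{k,i}q_k^tq_i^t(\theta_k-\theta_i)^\top F(\pi^t)(\theta_k-\theta_i)\ge cS_t.$$
Inequality (6) with a small constant $\lambda$ now gives
$$cU_n\le\sum_{t<n}m_t+CL.\tag{15}$$

Fix $n\ge n_1$. The logarithmic terms in $\sum_{t<n}m_t$ telescope. The most likely candidate is close, so their sum is
$$\log\Big(\frac1K\sum_ke^{\ell_k^n}\Big)\le\max_k\ell_k^n\le-n\kappa_{\min}+e_n.\tag{16}$$
The remaining terms sum to $\sum_{t<n}\sum_kq_k^t\kappa(\theta_k,\pi^t)$ plus a martingale with increments bounded by $C\sqrt{W_t}$. By (12) and (6), with $\lambda=1/(\delta\sqrt n)$, the martingale is at most $C(L\delta\sqrt n+L^2)$.

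Times $t<n_1$ contribute at most $CL^2$ to the double sum. For $t\ge n_1$, (13) shows that a close candidate with $t(\kappa_k-\kappa_{\min})>3e_t$ has weight at most $e^{-5L}$. So does every candidate that is not close. Hence, for $n_1\le t<n$,
$$\sum_kq_k^t\kappa(\theta_k,\pi^t)\le\kappa_{\min}+\frac{3e_n}t+Ch^2|\pi^t-\pi^*|+CN^{-4}.$$
The remaining terms therefore total at most $n\kappa_{\min}+CLe_n$. Together with (15) and (16), this gives $U_n\le CLe_n$.

Substitute this into (14). Since $Lh^2\sqrt N\to0$, we obtain
$$e_n\le CL\delta\sqrt n,\qquad U_n\le CL^2\delta\sqrt n\qquad(n_1\le n\le N).\tag{17}$$

**Step 3: The belief settles.** Let $\Lambda$ be the gap between the two smallest values of $\kappa_k$. For a large constant $C$, put
$$n_2=\max\big\{n_1,\lceil CL^2\delta^2/\Lambda^2\rceil\big\}.$$
For $n_2\le n\le N$, (17) gives $n\Lambda>3e_n$. All candidates but one then have total weight at most $N^{-4}$, so $S_n\le CN^{-4}$. Apply (17) at time $\min(n_2,N)$, and also use the trivial bound $U_N\le CN$. This yields
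$$U_N\le CL^2+CL^3\min(\delta^2/\Lambda,N).\tag{18}$$

**Step 4: Small gaps are rare.** We now average over the sample. The function $\kappa(\cdot,\pi^*)$ is convex and vanishes at $\theta^*$. On a ray from $\theta^*$, its derivative at distance $t$ within $\Theta$ is at least $\kappa/t\ge ct$. Polar coordinates therefore give
$$\operatorname{vol}\{\theta\in\Theta:y\le\kappa(\theta,\pi^*)\le y+a\}\le Ca(y+a)^{d/2-1}.$$

If $\Lambda\le a$, then some $\kappa_k$ lies in $[Y_k,Y_k+a]$, where $Y_k=\min_{i\ne k}\kappa_i$ is independent of $\theta_k$. By (2) for $K-1$ candidates and (11), each moment of $Y_k/\delta^2$ is bounded uniformly in $K$. Thus, for $0<t\le1$,
$$\mathbb P(\Lambda\le t\delta^2)\le CKt\delta^2\,\mathbb E(Y_1+\delta^2)^{d/2-1}\le CKt\delta^d=Ct.$$
It follows that $\mathbb E\min(\delta^2/\Lambda,N)\le1+C\log N$. Taking expectations in (18) completes the proof. ∎

## Appendix D. Proof of Theorem 3

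**Step 1: Choice of directions.** Write $v=p-p^*$. The functions $\phi^j(p)=w^j(p)v^2/g(p)$ extend to smooth positive functions on $[l,u]$. By (5), their ratio has a nonzero derivative at $p^*$, so one of them is not maximized at $p^*$. The argument is symmetric, and we suppose that this is $\phi^c$. Choose $p^\circ$ and $T_0$ with
$$T_0\phi^c(p^*)<1<T_0\phi^c(p^\circ).$$

For a small $a>0$, let $D$ shift the carrier's logit by $v$ and the shipper's by $a$. Let $M$ shift them by $v$ and $-a$. Then
$$I(p):=D^\top F(p)D=w^cv^2+w^sa^2,\qquad\psi(p)=w^cv^2-w^sa^2.$$
Also $G\cdot D=r(p^*)(1-f^c(p^*))+O(a)\ne0$, so Lemma 3 applies.

**Step 2: KG avoids intermediate bids.** For $T\in[0,\infty]$, let $H_T=(TI-g)/(1+T)$, with $H_\infty=I$. Fix a small $v_0>0$, less than the distance from $p^*$ to either endpoint. Then take $a$ much smaller than $v_0$.

If $T\ge T_0$, the value of $I-g/T$ at $p^\circ$ is at least $g(p^\circ)(\phi^c(p^\circ)-1/T_0)>0$. On $|v|<v_0$ it is at most $C(v_0^2+a^2)$. So every maximizer of $H_T$ has $|v|\ge v_0$.

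If $T\le T_0$ and $|v|<v_0$, then
$$TI(p)-g(p)-TI(p^*)\le-cv^2+Ca^2|v|.$$
A maximizer in this range must therefore have $|v|\le C_5a^2$.

Call a bid *near* if $|v|\le2C_5a^2$, and *far* if $|v|\ge v_0/2$. The opening bids are far. For small $a$, near and far bids are at least $v_0/4$ apart, and
$$-Ca^2\le\psi\le-ca^2\ \text{ at near bids},\qquad cv_0^2\le\psi\le C\ \text{ at far bids}.\tag{19}$$

Now fix $a$, and use the notation of Appendix B with $d=4$ and $\tau=N$. Steps 1 and 2 there do not use (A2). We may thus work on the events (8), (9) and (10), whose intersection has probability bounded below. Choose $\rho$ and $\varepsilon$ so that $\iota$ is much smaller than $a^2$.

Whenever the candidates $k\ge3$ have total weight at most $N^{-4}$, Lemma 3 shows that the KG objective is
$$r(p^*)+(1+T)\big(H_T+o(1)\big),$$
where $T$ is a positive constant times $\tau_nq^2(1-q)^2\gamma^4$. By compactness of $[0,\infty]\times[l,u]$, the KG bid is then near or far. For $n\le N/2$, it is far if $0\le X_n\le z$, since $T\to\infty$. It is near if $X_n\le-\log N$, since $T\le C/N$.

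**Step 3: Induction.** Let $J_n$ be the sum of squared deviations of the first $n$ bids from their mean. We claim that, for $n_0\le n\le N/2$,
$$X_n\le z,\qquad J_n\ge c'n,\tag{20}$$
where $c'>0$ may depend on $a$ and $v_0$, but not on $\rho$ or $\varepsilon$.

The second inequality gives $Q_k^n\ge c''n|\Delta_k|^2$, with $c''$ of the same kind. Since $n_0\delta^2\ge N^{\eta/2}$, (8) and (9) then show that the candidates $k\ge3$ have total weight at most $N^{-4}$, provided $\varepsilon$ is small. Thus (20) at time $n$ makes Step 2 applicable to bid $n$.

Fix $n\in[n_0,N/2]$, and suppose that (20) holds at all times in $[n_0,n)$. Every bid before $n$ is then near or far. Every such bid placed when $X_t>z/2$ is far, and so has $\psi>\iota$. Applying (10) from just after the last time with $X_t\le z/2$ gives $X_n\le z$, as in Appendix B.

Let $A_n$ count the far bids before time $n$. By (10),
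$$\frac1n\sum_{t<n}\psi(\pi^t)\ge-\iota-\frac{2z}{\gamma\Gamma n_0}.$$
The last term tends to zero as $N\to\infty$, so (19) implies
$$A_n\ge ca^2n.\tag{21}$$

Suppose that KG has placed a far bid before $n$, and let $m$ be the time of the last one. Then $X_m>-\log N$, so (10) bounds the average of $\psi$ before time $m$ by $\iota+o(1)$. By (19), $A_m\le m/4$, because $a$ is much smaller than $v_0$. In all cases,
$$A_n\le\max(n_0,\,n/4+1).$$

If $n\ge2n_0$, then $A_n\le n/2$. Since $nJ_n$ is the sum of squared differences over all pairs of bids,
$$J_n\ge\frac{A_n(n-A_n)}n\Big(\frac{v_0}4\Big)^2\ge c'n.$$
If $n<2n_0$, then $J_n\ge J_{n_0}=n_0(u-l)^2/4\ge c'n$. This proves (20).

Finally, (21) at $n=\lfloor N/2\rfloor$ shows that a constant fraction of all bids are far. By (3), each loses at least $cv_0^2$. ∎

## References

Broder J, Rusmevichientong P (2012) Dynamic pricing under a general parametric choice model. *Operations Research* 60(4).

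Chen S, Reyes KG, Gupta MK, McAlpine MC, Powell WB (2015) Optimal learning in experimental design using the knowledge gradient policy with application to characterizing nanoemulsion stability. *SIAM/ASA Journal on Uncertainty Quantification* 3(1).

Dai X, Chen D, Qian Y (2026) Dynamic decision-making under model misspecification: A stochastic stability approach. arXiv:2602.17086.

de Rooij S, van Erven T, Grünwald PD, Koolen WM (2014) Follow the leader if you can, hedge if you must. *Journal of Machine Learning Research* 15.

Edwards J, Fearnhead P, Glazebrook K (2017) On the identification and mitigation of weaknesses in the knowledge gradient policy for multi-armed bandits. *Probability in the Engineering and Informational Sciences* 31(2). arXiv:1607.05970.

Fudenberg D, Romanyuk G, Strack P (2017) Active learning with a misspecified prior. *Theoretical Economics* 12(3):1155–1189.

Harrison JM, Keskin NB, Zeevi A (2012) Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science* 58(3).

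He X, Powell WB (2016) Optimal learning for stochastic optimization with nonlinear parametric belief models. arXiv:1611.07161.

Nyarko Y (1991) Learning in mis-specified models and the possibility of cycles. *Journal of Economic Theory* 55(2).

Russo D, Van Roy B (2018) Learning to optimize via information-directed sampling. *Operations Research* 66(1).

Ryzhov IO, Powell WB, Frazier PI (2012) The knowledge gradient algorithm for a general class of online learning problems. *Operations Research* 60(1).

Simchowitz M, Tosh C, Krishnamurthy A, Hsu D, Lykouris T, Dudík M, Schapire RE (2021) Bayesian decision-making under misspecified priors with applications to meta-learning. arXiv:2107.01509.

Wang Y, Nascimento JMD, Powell W (2018) Reinforcement learning for dynamic bidding in truckload markets: An application to large-scale fleet management with advance commitments. arXiv:1802.08976.

Zhou Z, Hajek B, Choi N, Walid A (2022) Regenerative particle Thompson sampling. arXiv:2203.08082.
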